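# Wide ReLU Classifiers Survive Large Initialization: Generalization at Vanishing Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Under squared loss, a wide ReLU network is a kernel interpolant plus a term inherited from its random initialization, and a large initialization makes its predictions useless. We ask whether the same happens under a classification loss. Margin bounds cannot decide this, because the margin becomes negligible relative to the initial function.

We prove that it does not happen when the classes lie on disjoint closed $k$-dimensional manifolds. At any depth, under logistic or squared hinge loss, the gradient descent iterates that classify all $N$ training points correctly have test error $\tilde O(N^{-1+1/(2k)})$ in the wide limit, however large the initialization is. The exponent improves with the dimension, and the minimum complexity classifier attains it. At the same scales, squared loss gives chance accuracy. The cause is the roughness of the initial function: the points where the trained function nearly touches zero form a set of box dimension at most $1/2$, for every $k$.

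## 1 Introduction

The paper *Wide Neural Networks are Interpolating Kernel Methods* (Anonymous), called the source paper below, writes a wide ReLU network trained with squared loss as $f^{\rm int}+sJ$. The first term interpolates the labels. The second comes from the initial function, vanishes on the training inputs, and carries the output scale $s$ of the initialization. Increasing $s$ therefore destroys generalization at no cost in training error. Classification losses are left open there.

Such a loss asks less of the network. It need not cancel its initial function on the training set, and only has to push it to the correct side of zero. For large $s$, it can do so with a margin that is arbitrarily small compared to the size of the function. This suggests that classifiers should fail as well.

Can a large initialization alone ruin a wide classifier with zero training error? If it cannot, how much damage can it do?

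### 1.1 Our Contributions

First, we bound the test error of gradient descent uniformly over all $s\ge1$. For well-separated inputs the bound is dimension-free (Thm. 1). Our main result gives the rate $N^{-1+1/(2k)}$, up to logarithms, on $k$-dimensional manifolds (Thm. 2).

Second, we determine the error of the minimum complexity classifier as a function of $s$. Up to logarithms, it is negligible below $s=N^{3/(2k)}$ and stays on a plateau of height $N^{-1+1/(2k)}$ above it (Thm. 3).

Third, we show that the plateau depends on the loss. Above the same threshold, the squared loss solution has error tending to $1/2$ (Thm. 4).

### 1.2 Notation

The inputs $X=(x_1,\dots,x_N)$ are i.i.d. from a law $\mu$ on $S^{d-1}$, with $d,N\ge3$. The labels are $y_i=y(x_i)\in\{\pm1\}$. We write $\operatorname{err}(f)=\mu\{x:y(x)f(x)\le0\}$ and $\Lambda=\log N$.

The network has $L$ hidden layers of width $m$, no biases, and i.i.d. standard normal initial weights:
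$$z^1=\sigma W^1x,\qquad z^{l+1}=\sigma\sqrt{2/m}\,W^{l+1}a(z^l),\qquad f^{\rm NN}_\theta(x)=z^{L+1},$$
where $a$ is the ReLU. Its output scale is $s=\sigma^{L+1}$. Throughout, $\sigma\ge1$.

Let $\kappa_0(t)=1-\arccos(t)/\pi$ and $\kappa_1(t)=t\kappa_0(t)+\sqrt{1-t^2}/\pi$. Starting from $\Psi_0=\Phi_0=x\cdot x'$, define
$$\Psi_l=\kappa_1(\Psi_{l-1}),\qquad \Phi_l=\Phi_{l-1}\kappa_0(\Psi_{l-1})+\Psi_l .\tag{1}$$
Then $\Phi=\Phi_L$ is the neural tangent kernel, with $\Phi(x,x)=L+1$. We denote its reproducing kernel Hilbert space (RKHS) by $\mathcal H$, with norm $\|\cdot\|$. Let $G$ be a continuous centered Gaussian process with covariance $\Psi=\Psi_L$, independent of $X$. It has unit variance.

All layers are trained by gradient descent on $\sum_i\ell(y_if_\theta^{\rm NN}(x_i))$, where $\ell(u)=\log(1+e^{-u})$ or $\ell(u)=\frac12(1-u)_+^2$. The step size satisfies $0<\eta\le 1/(s^2(L+1)N)$. We study the worst iterate that fits the training set:
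$$\mathcal R_N(\sigma)=\sup_T\ \limsup_{m\to\infty}\ \mathbb E\max\Big\{\operatorname{err}(f^{\rm NN}_{\theta_t}):\ t\le T,\ \min_iy_if^{\rm NN}_{\theta_t}(x_i)\ge0\Big\}.$$
Empty maxima and suprema are zero. We use two assumptions on the data.

**(S)** Some $g\in\mathcal H$ satisfies $yg\ge1$ $\mu$-almost everywhere. Put $\Gamma=\|g\|$.

**(M)** The law $\mu$ has a density bounded above and away from zero on a compact smooth submanifold $\mathcal M\subset S^{d-1}$ of dimension $k\ge1$. The manifold has no boundary and no antipodal pairs. The label is constant on each connected component.

Lemma 3 shows that (M) implies (S). Under (M), the constants $c,C>0$ depend only on $\mu,y,d,L$, and we write
$$\rho_N=N^{-1+1/(2k)}.$$

## 2 Related Work

One line of work concerns the initial function under squared loss. Besides the source paper, Y. Zhang et al. (2020) and Nonnenmacher et al. (2020) isolate its contribution to the test error. G. Chen et al. (2024) determine its smoothness and show that its roughness slows down regression. In our setting the same roughness produces generalization.

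A second line treats classification in the kernel regime (Ji & Telgarsky, 2020; Z. Chen et al., 2021; Plenk et al., 2026). The margin bounds of the first two papers reach $\tilde O(\Gamma^2/N)$ at standard initialization. They absorb the initial function into the norm of a comparison function. At scale $s$, that argument costs a factor $s^2$ and is vacuous for $s\gg\sqrt N$.

The closest observation is due to Mehta et al. (2021). They report that the accuracy of ReLU networks under cross-entropy first drops and then saturates as the initialization grows. They also note that scaling shrinks the effective margin, and propose rescaling the loss. We keep the loss fixed and prove saturation in the wide limit. We know of no earlier bound for this problem that is uniform in $s$.

Several ideas are borrowed. That a random perturbation can replace a margin underlies the smoothed analysis of Blum & Dunagan (2002). The ghost sample and leave-one-out arguments are classical (Vapnik, 1998). Manifold data of this kind were studied by Buchanan et al. (2021).

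The number $1/2$ has a one-dimensional precedent in Burgers turbulence. Integrated Brownian motion plus a parabola touches its convex minorant on a set of dimension $1/2$ (Sinai, 1992; see Molchan, 2016, for the fractional case). Our Lemma 5 holds in every dimension and uniformly over all admissible corrections of the initial function. Its proof does not use those results.

## 3 Linking Wide Classifiers and Sign-Constrained Kernel Expansions

The first lemma is the usual linearization. All lemmas are proved in the appendix.

**Lemma 1.** *Fix $X$, $\sigma$, $T$ and finitely many test inputs. As $m\to\infty$, the outputs of $f^{\rm NN}_{\theta_t}$, $t\le T$, at the training and test inputs converge jointly in law to those of $f_t=sG+h_t$, where*
$$h_0=0,\qquad h_{t+1}=h_t-\eta s^2\sum_i\ell'(y_if_t(x_i))\,y_i\,\Phi(\cdot,x_i).\tag{2}$$

Since $\ell'\le0$, every coefficient of $h_t$ has the sign of its label. For $\tau\ge0$, let $\mathcal F_\tau$ be the random class of functions $f=G+h$ with
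$$h=\sum_i\alpha_iy_i\Phi(\cdot,x_i),\qquad \alpha\ge0,\qquad \|h\|\le14\Gamma\Lambda,\qquad \min_i y_if(x_i)\ge\tau .$$
Under (S), its members satisfy
$$\|\alpha\|_1\le\langle h,g\rangle\le14\Gamma^2\Lambda.\tag{3}$$
Define
$$\mathcal E_\tau=\mathbb E\sup_{f\in\mathcal F_\tau}\mu\{x:y(x)f(x)\le\tau\}.$$
The training and test thresholds coincide, so no margin is available for bounding $\mathcal E_\tau$.

**Lemma 2.** *Under (S), $\mathcal R_N(\sigma)\le\mathcal E_0+\mathcal E_{2\Lambda}+CN^{-2}$ with an absolute constant $C$. Moreover, zero training error is reached:*
$$\lim_{T\to\infty}\liminf_{m\to\infty}\mathbb P\big(\min_i y_if^{\rm NN}_{\theta_T}(x_i)>0\big)=1.$$

### 3.1 Paradigmatic case: Well-separated inputs

When the inputs are far apart, $G$ contains independent noise at each of them. This noise can take the place of a margin.

**Theorem 1.** *Assume (S), and let $Z$ consist of $2N$ independent inputs. There is an absolute constant $C$ such that, for every $\nu\in(0,1]$,*
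$$\sup_{\sigma\ge1}\mathcal R_N(\sigma)\le\mathbb P\big(\lambda_{\min}(\Psi(Z,Z))<\nu^2\big)+\frac{C(L+1)\Gamma^2\Lambda^4}{\nu^2N}.$$

*Proof.* Put $u_N=1/(2+2\sqrt\Lambda)$. A standard normal variable $\xi$ satisfies
$$\mathbb P(\xi\le z+u_N)\le e\,\mathbb P(\xi\le z)+N^{-2}\qquad(z\in\mathbb R).\tag{4}$$
For $z+u_N\le-2\sqrt\Lambda$ this is the Gaussian tail bound. Otherwise the logarithmic derivative of the distribution function is at most $2+2\sqrt\Lambda$ on $[z,z+u_N]$.

By Lemma 2 it suffices to bound $\mathcal E_\tau$. Pair each training input with an independent test input. Let $n^*$ be the maximum over $f\in\mathcal F_\tau$ of the number of test inputs with $yf\le\tau$. Then $\mathcal E_\tau\le\mathbb En^*/N$.

Condition on the unordered pairs, so that independent fair coins select the training members. Suppose that $\Psi(Z,Z)\succeq\nu^2I$. Then $G(Z)=G'+\nu\xi$, where $\xi$ is a standard normal vector independent of $G'$.

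Put $\zeta=\nu u_N/2$ and $B=14\Gamma\Lambda\sqrt{L+1}/\zeta\ge1$. We may assume $B^2\le N$, since otherwise the claim is trivial. By T. Zhang (2002, Thm. 4), the ball $\|h\|\le14\Gamma\Lambda$ has a $\zeta$-net $\mathcal N$ in the maximum norm on $Z$ with
$$\log|\mathcal N|\le CB^2\log(BN)\le CB^2\Lambda.$$

Fix $\tilde h\in\mathcal N$. Let $U_i$ be the event that $y(G+\tilde h)<\tau-\zeta$ at the training member of pair $i$. Let $V_i$ be the event that $y(G+\tilde h)\le\tau+\zeta$ at its test member. Given $G'$, the pairs are independent, and (4) gives $\mathbb P(V_i\mid G')\le e\,\mathbb P(U_i\mid G')+N^{-2}$. Hence $\Pi_{\tilde h}=\prod_i\mathbf 1_{U_i^c}(1+\mathbf 1_{V_i}/e)$ satisfies
$$\mathbb E[\Pi_{\tilde h}\mid G']\le\prod_i\big(1-\mathbb P(U_i\mid G')+\mathbb P(V_i\mid G')/e\big)\le e .$$
For the net element closest to a maximizing $h$, no $U_i$ occurs and at least $n^*$ of the $V_i$ occur. Thus $(1+1/e)^{n^*}\le1+\sum_{\tilde h}\Pi_{\tilde h}$. By Jensen's inequality, the conditional expectation of $n^*$ is at most $CB^2\Lambda$. ∎

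For example, suppose all inner products between distinct points of $Z$ have modulus at most $0.9$. The Taylor coefficients of $\kappa_1$ are nonnegative, and those of even order $n\ge2$ are at least $cn^{-5/2}$. So $\Psi\succeq c2^{-L}n^{-5/2}(x\cdot x')^n$. Diagonal dominance at $n\asymp\Lambda$ allows $\nu^{-2}\le C2^L\Lambda^{5/2}$. When this separation holds with probability $1-O(1/N)$, the bound $\tilde O(\Gamma^2/N)$ therefore persists at every scale.

### 3.2 Main case: Inputs on manifolds

In low dimension, neighboring values of $G$ are strongly correlated, and $\nu$ is polynomially small. The correct exponent requires an argument across all length scales.

**Theorem 2.** *Assume (M). For every $\tau\ge0$ we have $\mathcal E_\tau\le C\Lambda^{2+k/3}\rho_N$. Consequently,*
$$\sup_{\sigma\ge1}\mathcal R_N(\sigma)\le C(\log N)^{2+k/3}\,N^{-1+1/(2k)} .$$

The proof uses three lemmas. The first says that $\Phi$ has a concave cusp and that $G$ has independent fluctuations of size $r^{3/2}$ at scale $r$. Fix a smooth function $\chi$ that equals $1$ on $[-\frac12,\frac12]^d$ and is supported in $(-1,1)^d$.

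**Lemma 3.** *Assume (M).*

*(a) On $\mathcal M$, $\Phi(x,x')=F(|x-x'|)$, where $F$ is smooth on $[0,\infty)$, vanishes on $[2,\infty)$, and has $F'(0)<0$. Also $\Psi(x,x')=x\cdot x'+O(|x-x'|^3)$.*

*(b) There is $r_*>0$ with the following property. Let $r\le r_*$, and let $v_1,\dots,v_n$ be $2r$-separated in the maximum norm. On every finite subset of $\mathcal M$,*
$$G\overset{d}{=}G'+cr^{3/2}\sum_j\xi_j\,\chi\big((\cdot-v_j)/r\big),$$
*where the $\xi_j$ are i.i.d. standard normal and independent of the centered Gaussian vector $G'$.*

*(c) Some $g\in\mathcal H$ equals $y$ on $\mathcal M$. Gram matrices of $\Phi$ at distinct points of $\mathcal M$ are invertible.*

From now on we use this $g$ in (S). The second lemma uses the signs of the coefficients to limit how far $f$ can dip between training points.

**Lemma 4.** *Assume (M), let $N$ be large, and put $\varepsilon=C(\Lambda/N)^{1/k}$ with $C$ large. On an event $\Omega$ that depends only on $X$ and has probability at least $1-N^{-2}$, the following hold.*

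*(a) Every ball of radius $r\ge\varepsilon$ contains at most $CNr^k$ training inputs.*

*(b) To each $x\in\mathcal M$ one can assign, using only $x$ and $X$, training inputs $q_0,\dots,q_k$ within distance $2\varepsilon$ and convex weights $p_0,\dots,p_k$. These inputs have label $y(x)$, and $Du(x)=\sum_jp_ju(q_j)-u(x)$ satisfies*
$$\operatorname{Var}(DG(x)\mid X)\le C\varepsilon^3,\qquad y(x)Dh(x)\le C\varepsilon^2\|\alpha\|_1-c\varepsilon\sum_{i:\,x_i=x}\alpha_i$$
*for all $h=\sum_i\alpha_iy_i\Phi(\cdot,x_i)$ with $\alpha\ge0$.*

The third lemma is the main step. Dyadic cubes of level $j\ge0$ in $\mathbb R^d$ are half-open and have side $r_j=2^{-j}$. For a cube $Q$, put
$$\operatorname{gap}_Q(f)=\min_{x_i\in Q}y_if(x_i)-\tau,$$
with value $+\infty$ if $Q$ contains no training input.

**Lemma 5 (contact sets have dimension at most $1/2$).** *Assume (M). There are constants $\lambda\in(0,1]$ and $R_0$ with the following property. Fix a finite set $X\subset\mathcal M$, a threshold $\tau$, and $R\ge R_0$. With probability at least $1-e^{-R}$ over $G$, every function*
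$$f=G+\sum_i\beta_i\Phi(\cdot,x_i)\quad\text{with}\quad\|\beta\|_1\le R,\quad \min_iy_if(x_i)\ge\tau$$
*satisfies, at every level $j$,*
$$\#\{Q\text{ of level }j:\ \operatorname{gap}_Q(f)\le\lambda r_j^{3/2}\}\le(R/\lambda)\,r_j^{-1/2}.$$

The exponent has a simple interpretation. Within a cube of side $r$, coefficients of total mass $w$ bend the function by about $wr$. Keeping several local minima level requires a bend of order $r^{3/2}$, hence a mass of order $r^{1/2}$. A total mass $R$ pays for about $Rr^{-1/2}$ such cubes.

*Proof of Thm. 2.* We may take $N$ large. Set $R=(14\Gamma^2+2)\Lambda$. By (3), Lemma 5 applies to all of $\mathcal F_\tau$, and it fails with probability at most $N^{-2}$.

On $\Omega$, call $x$ *regular* if $|DG(x)|\le\delta/2$, where $\delta=C\varepsilon^{3/2}\sqrt\Lambda$. Choose $C$ so that, given $X$, each $x$ is irregular with probability at most $N^{-2}$. Since $R\varepsilon^2=o(\delta)$, Lemma 4 gives
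$$y(x)f(x)\ \ge\ \sum_jp_j\,y(q_j)f(q_j)-\delta+c\varepsilon\sum_{i:\,x_i=x}\alpha_i\tag{5}$$
for all regular $x$ and all $f\in\mathcal F_\tau$. If such an $x$ has $y(x)f(x)\le\tau$, then some $q_j$ has $y(q_j)f(q_j)\le\tau+\delta$.

Let $r$ be the smallest dyadic length with $\lambda r^{3/2}\ge\delta$, so that $r\asymp\varepsilon\Lambda^{1/3}$. On the event of Lemma 5, for every $f\in\mathcal F_\tau$,
$$\{x\text{ regular}:y(x)f(x)\le\tau\}\ \text{ is covered by }CRr^{-1/2}\text{ balls of radius }Cr.\tag{6}$$
Their total mass is at most $CRr^{k-1/2}\le C\Lambda^{2+k/3}\rho_N$. Irregular points and exceptional events add $O(N^{-2})$ in expectation. Lemma 2 completes the proof. ∎

## 4 Implications for Minimum Complexity Solutions

In the wide limit, the squared loss solution of the source paper is the smallest correction of the initial function that matches the labels. Its classification counterpart replaces the equalities by inequalities:
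$$f^{\rm sq}=sG+\arg\min\{\|h\|:\ y_i(sG+h)(x_i)=1\ \ \forall i\},$$
$$f^{\rm cl}=sG+\arg\min\{\|h\|:\ y_i(sG+h)(x_i)\ge1\ \ \forall i\}.$$

### 4.1 The classification error reaches a plateau

**Theorem 3.** *Assume (M), and let $N$ be large.*

*(a) If $1\le s\le N^{3/(2k)}\Lambda^{-3}$, then $\mathbb E\operatorname{err}(f^{\rm cl})\le CN^{-2}$.*

*(b) If $s\ge N^{3/(2k)}\Lambda^{7}$, then*
$$c\,\Lambda^{-1}\rho_N\le\mathbb E\operatorname{err}(f^{\rm cl})\le C\Lambda^{2+k/3}\rho_N.$$

*Proof.* Put $\tau=1/s$ and $f=f^{\rm cl}/s=G+h$. The optimality conditions give $h=\sum_i\alpha_iy_i\Phi(\cdot,x_i)$ with $\alpha\ge0$, and $y_if(x_i)=\tau$ whenever $\alpha_i>0$. By Lemma 3(c), $\alpha$ is almost surely unique.

Except with probability $O(N^{-2})$, we have $\max_i|G(x_i)|\le\Lambda$. Then $(\Lambda+1)g$ is a feasible correction of $G$, so $f\in\mathcal F_\tau$. The upper bound in (b) follows from Thm. 2.

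In case (a), $\delta\le CN^{-3/(2k)}\Lambda^2<\tau$. By (5), every regular point is classified correctly. This proves (a).

The lower bound in (b) takes three steps.

*There are many support vectors.* With probability $1-O(1/N)$, the event $\Omega$ holds, $f\in\mathcal F_\tau$, and all training inputs are regular. Applying (5) at an input with $\alpha_i>0$ gives $\tau\ge\tau-\delta+c\varepsilon\alpha_i$. Therefore
$$\max_i\alpha_i\le C\sqrt{\varepsilon\Lambda}\le C\Lambda N^{-1/(2k)}.$$
With probability greater than $0.15$ we have $y_1G(x_1)\le-1$, which forces $1\le y_1h(x_1)\le(L+1)\|\alpha\|_1$. So the expected number of positive coefficients is at least $cN^{1/(2k)}/\Lambda$.

Apply this to $N+1$ points, the last being a test input $x$. If the $N$-point solution has $y(x)f(x)\ge\tau$, it also solves the larger problem, and the last coefficient vanishes. Exchangeability gives
$$\mathbb P\big(y(x)f(x)<\tau\big)\ge c\rho_N/\Lambda.\tag{7}$$

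*Test inputs very close to $X$ contribute little.* Let $t=N^{-1/k}\Lambda^{-4}$. By (6) and Lemma 4(a), at most $CRr^{-1/2}Nr^k$ training inputs lie within distance $t$ of the set in (6). A ball of radius $t$ has mass at most $Ct^k$. Hence
$$\mathbb P\big(y(x)f(x)<\tau,\ \operatorname{dist}(x,X)\le t\big)\le C\Lambda^{2+k/3-4k}\rho_N+CN^{-2}=o(\rho_N/\Lambda).$$
Thus (7) remains true, with a smaller $c$, after adding the condition $\operatorname{dist}(x,X)>t$.

*Margin violations become errors.* Condition on $X$, $x$ and $G(X)$, which determine $h$. If $\operatorname{dist}(x,X)>t$, apply Lemma 3(b) with one bump of scale $t/\sqrt d$ centered at $x$. This gives
$$\operatorname{Var}\big(G(x)\mid G(X)\big)\ge ct^3.\tag{8}$$
So $y(x)f(x)$ is conditionally Gaussian, and $\tau$ is at most $C/\Lambda\le u_N$ times its standard deviation. By (4),
$$e\,\mathbb P\big(y(x)f(x)\le0\big)+N^{-2}\ge c\rho_N/\Lambda .\qquad∎$$

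### 4.2 Under squared loss, the same scales give chance accuracy

**Theorem 4.** *Assume (M). Then*
$$\big|\mathbb E\operatorname{err}(f^{\rm sq})-\tfrac12\big|\le C\big(N^{3/(2k)}/s\big)^{2k/(2k+3)}.$$

*Proof.* The decomposition of the source paper reads $f^{\rm sq}=f^{\rm int}+sJ$. Here $f^{\rm int}$ is the minimum norm interpolant of the labels, and
$$J=G-\Phi(\cdot,X)\Phi(X,X)^{-1}G(X).$$
Since $g$ interpolates the labels, $|f^{\rm int}|\le\Gamma\sqrt{L+1}$.

Given $X$ and $x$, the variable $J(x)$ is centered Gaussian. By the argument for (8), its variance is at least $ct^3$ whenever $\operatorname{dist}(x,X)>t$ and $t\le r_*$. The left side of the claim is therefore at most $CNt^k+C/(st^{3/2})$. Take $t=(Ns)^{-2/(2k+3)}$. If this exceeds $r_*$, then $Ns$ is bounded and the claim is trivial. ∎

## 5 Discussion

On the same data and from the same initialization, fitting the labels exactly can give chance accuracy while fitting their signs gives an error close to $1/N$. For the data considered here, the failure exhibited by the source paper thus depends on the equality constraints that squared loss imposes.

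The results have the following limits. The width tends to infinity with $N$, $\sigma$ and the training horizon fixed. Under (M), the constants can be large in high dimension, so the improving exponent is an asymptotic statement. The lower bound shows that the exponent is optimal for $f^{\rm cl}$, and hence for a bound on $\mathcal E_\tau$ uniform in $\tau$. We have not proved a lower bound for the gradient descent iterates, which might do better. The exact logarithmic factors, manifolds with boundary, and classes that touch remain open.

## Appendix

### A Lemma 1

On finitely many inputs, $f^{\rm NN}_{\theta_0}$ converges in law to $sG$ (Hanin, 2023). The empirical tangent kernel converges in probability to $s^2\Phi$ (Arora et al., 2019, Thm. 3.1). We also need that, for fixed $x$ and $B$,
$$\sup_{|\theta-\theta_0|\le B}|\nabla_\theta f^{\rm NN}_\theta(x)-\nabla_\theta f^{\rm NN}_{\theta_0}(x)|\to0\quad\text{in probability}.\tag{9}$$
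We recall the standard argument (cf. Allen-Zhu et al., 2019). By homogeneity take $\sigma=1$. All orders below hold in probability.

The matrices $W^l/\sqrt m$ have bounded operator norm, so each $z^l$ moves by $O(1)$ in Euclidean norm. Given the earlier layers, its initial entries are i.i.d. Gaussian with variance tending to one. Only $O(m^{2/3})$ entries start within $m^{-1/3}$ of zero or move by more than $m^{-1/3}$. So only $O(m^{2/3})$ gates change.

Let $b^l=\partial f^{\rm NN}/\partial a(z^l)$ and $v=a(z^l)/|a(z^l)|$ at initialization. Condition on $W^{l+1}v$ and all other layers. Then $b^l$ is an $O(1)$ multiple of $v$ plus a centered Gaussian vector whose covariance has norm $O(1/m)$. Hence $\|b^l\|_\infty=O(\sqrt{\log m/m})$, and the entries of $b^l$ at the changed gates have norm $o(1)$. Backward induction over the layers gives (9).

Along any parameter segment the network is piecewise polynomial, and the chain rule holds outside finitely many points. Induction on $t$ now shows that $|\theta_t-\theta_0|=O(1)$ and that the outputs follow (2) up to $o(1)$. The solution of (2) is continuous in the initial outputs, which proves the lemma. ∎

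### B Lemma 2

Iteration (2) is gradient descent in $\mathcal H$, with step $\eta s^2$, on the convex function
$$\mathcal L(h)=\sum_i\ell\big(y_i(sG+h)(x_i)\big).$$
Its gradient is $(L+1)N$-Lipschitz. The standard descent inequality gives, for every $u\in\mathcal H$,
$$2\eta s^2t\,\big(\mathcal L(h_t)-\mathcal L(u)\big)\le\|u\|^2-\|h_t-u\|^2.\tag{10}$$
Taking large multiples of $g$ for $u$ shows that $\mathcal L(h_t)\to0$. So eventually all training margins are positive. This is an open condition, and Lemma 1 gives the second claim.

Now suppose that $\max_i|G(x_i)|\le\Lambda$ and $\gamma=\min_iy_if_t(x_i)/s\ge0$. Take $u=(s\Lambda+s\gamma+\log2N)g$. Then
$$\mathcal L(u)\le N\ell(s\gamma+\log2N)\le\ell(s\gamma)\le\mathcal L(h_t).$$
For the squared hinge loss the second expression is zero. For the logistic loss, use $e^{-z}/2\le\ell(z)\le e^{-z}$ on $z\ge0$. By (10), $\|h_t\|\le2\|u\|$. So $h=h_t/s$ satisfies $\|h\|\le2\Gamma(3\Lambda+\gamma)$.

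If $\gamma\le4\Lambda$, then $f_t/s\in\mathcal F_0$.

If $\gamma>4\Lambda$, put $h'=4\Lambda h/\gamma$. Then $\|h'\|\le14\Gamma\Lambda$ and $y_ih'(x_i)\ge3\Lambda$, so $G+h'\in\mathcal F_{2\Lambda}$. Any $x$ misclassified by $f_t$ with $|G(x)|\le\Lambda$ has $y(x)h'(x)\le\Lambda$, and hence $y(x)(G+h')(x)\le2\Lambda$.

Since $(N+1)\mathbb P(|G(x)|>\Lambda)\le CN^{-2}$, the first claim holds with $f_t$ in place of the network.

To transfer it, replace $\operatorname{err}$ by the empirical error on $n$ independent test inputs. This changes the expected maximum over $t\le T$ by at most $(T+1)/\sqrt n$, for both the network and its limit. The resulting maximum is a bounded upper semicontinuous function of finitely many outputs. Apply Lemma 1 and the portmanteau theorem, and then let $n\to\infty$. ∎

### C Lemma 3

(a) Put $\vartheta_l=\arccos\Psi_l$, so that $\vartheta_0=2\arcsin(|x-x'|/2)$. We have
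$$\kappa_1(\cos\vartheta)-\cos\vartheta=\frac{\sin\vartheta-\vartheta\cos\vartheta}{\pi}\in\Big[0,\frac{\vartheta^3}{3\pi}\Big].$$
Thus the angles decrease with $l$, and the estimate on $\Psi$ follows by summation.

Moreover, $1-\kappa_1(\cos\vartheta)=\vartheta^2b(\vartheta)/2$, where $b$ is smooth and positive on $[0,\pi]$ and $b(0)=1$. Hence
$$\vartheta_l=2\arcsin\big(\vartheta_{l-1}\sqrt{b(\vartheta_{l-1})}/2\big)\le\pi/2$$
is smooth in $\vartheta_{l-1}$, with derivative $1$ at zero. By (1), $\Phi_l=\Phi_{l-1}(1-\vartheta_{l-1}/\pi)+\cos\vartheta_l$ is smooth in $|x-x'|\in[0,2)$, and $F'(0)=-L(L+1)/(2\pi)$. Since $\operatorname{diam}\mathcal M<2$, we may cut $F$ off smoothly before $2$.

(b) The Taylor coefficients of $\kappa_0$ and $\kappa_1$ are nonnegative, and $\kappa_1'(0)=1/2$. The Schur product theorem gives $\Phi\succeq\Psi\succeq2^{1-L}\Psi_1$.

On spherical harmonics of even degree $n$, the kernel $\Psi_1$ has eigenvalue at least $c(1+n)^{-d-2}$ (Bach, 2017, App. D.2; Bietti & Mairal, 2019). So the RKHS norm of a smooth even function is bounded by a Sobolev norm:
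$$\|u\|_\Psi\le C\|u\|_{H^{(d+2)/2}(S^{d-1})}.\tag{11}$$

Write $\chi_j=\chi((\cdot-v_j)/r)$, and discard the bumps whose supports miss $\mathcal M$. The supports are disjoint, so $u=\sum_jw_j\chi_j$ satisfies
$$\|u\|^2_{H^p(S^{d-1})}\le Cr^{d-1-2p}|w|^2$$
for each integer $p\ge0$. By interpolation this also holds at $p=(d+2)/2$, where the right side is $Cr^{-3}|w|^2$. For small $r$, the even function $u(x)+u(-x)$ agrees with $u$ on $\mathcal M$, because $\operatorname{dist}(\mathcal M,-\mathcal M)>0$.

Let $\omega$ be a finitely supported signed measure on $\mathcal M$. By (11),
$$\sum_j\omega(\chi_j)^2=\sup_{|w|=1}\omega(u)^2\le Cr^{-3}\iint\Psi\,d\omega\,d\omega .$$
Thus $\Psi-c^2r^3\sum_j\chi_j\otimes\chi_j$ is a covariance on $\mathcal M$, which proves (b).

(c) The label function is locally constant, so it has a smooth even extension to the sphere. This extension lies in $\mathcal H$ by (11). Invertibility follows from $\Phi\succeq\Psi$ and part (b), with one small bump at each point. ∎

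### D Lemma 4

Let $v_0,\dots,v_k$ be the unit vertices of a centered regular simplex in $T_x\mathcal M$. There is $b=b(k)\in(0,\frac12]$ such that their convex hull still contains $0$ after each vertex is moved by at most $b$ within $T_x\mathcal M$.

Take a maximal $b\varepsilon/4$-separated subset of $\mathcal M$, and consider the balls of radius $b\varepsilon/4$ around its points. There are at most $N$ of them, each of mass comparable to $\varepsilon^k$. Let $\Omega$ be the event that each contains between $1$ and $CN\varepsilon^k$ training inputs. Chernoff's bound gives $\mathbb P(\Omega)\ge1-N^{-2}$. Part (a) follows by counting the balls that meet a given ball.

On $\Omega$, the set $X$ is a $b\varepsilon/2$-net of $\mathcal M$. The points $x+\varepsilon v_j$ are within $O(\varepsilon^2)$ of $\mathcal M$. So there are $q_j\in X$ with $|q_j-x-\varepsilon v_j|\le b\varepsilon$. They satisfy $\varepsilon/2\le|q_j-x|\le2\varepsilon$ and lie in the component of $x$.

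Choose convex weights that cancel the tangential components of the vectors $q_j-x$. The normal components are $O(\varepsilon^2)$, so $\bar q=\sum_jp_jq_j$ satisfies $|\bar q-x|\le C\varepsilon^2$. By Lemma 3(a),
$$\operatorname{Var}(DG(x)\mid X)=|\bar q-x|^2+O(\varepsilon^3)\le C\varepsilon^3 .$$

The function $v\mapsto F(|v|)$ is the sum of the concave Lipschitz function $F'(0)|v|$ and a function with bounded Lipschitz gradient. There are three cases.

- If $y_i=y(x)$, Jensen's inequality gives $D\Phi(\cdot,x_i)(x)\le C\varepsilon^2$.
- If $y_i\ne y(x)$, then $x_i$ is at distance at least $c$ from $x$, where the kernel is smooth. So $|D\Phi(\cdot,x_i)(x)|\le C\varepsilon^2$.
- If $x_i=x$, then $F'(0)<0$ and $|q_j-x|\ge\varepsilon/2$ give the stronger bound $D\Phi(\cdot,x_i)(x)\le-c\varepsilon$.

Summing with the coefficients $\alpha_iy_iy(x)$ proves (b). ∎

### E Lemma 5

In this proof, constants do not depend on $\lambda,R,j,X$ or $\tau$. Put $n_j=(R/\lambda)2^{j/2}$. Call a cube of level $j$ *tight* if $\operatorname{gap}_Q(f)\le\lambda r_j^{3/2}$. Every ancestor of a tight cube is tight.

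We show that a first violation at level $j$ has a description of length $O(n_j)$, while each description has probability at most $(C\lambda)^{cn_j}$.

**Step 1: Decomposition into scales.** Choose a smooth function $\psi$ on $[0,\infty)$ with $0\le\psi(t)\le t$, equal to $0$ for $t\le\frac12$ and to $t$ for $t\ge1$. Define
$$F_i(v)=F\big(r_i\psi(|v|/r_i)\big),\qquad \Delta_0=F_0,\qquad\Delta_i=F_i-F_{i-1}.$$
The function $F_i$ is smooth. It equals $F(|v|)$ for $|v|\ge r_i$ and differs from it by at most $Cr_i$ elsewhere. By the chain rule, its derivatives of order $1\le p\le10d$ are bounded by $Cr_i^{1-p}$. So $\Delta_i$ is supported in $\{|v|\le2r_i\}$ and obeys these bounds for $0\le p\le10d$.

Extend $h=f-G$ to $\mathbb R^d$ as $h=\sum_l\beta_lF(|\cdot-x_l|)$. Put
$$h^{(i)}=\sum_l\beta_l\Delta_i(\cdot-x_l),\qquad e_j=h-\sum_{i\le j}h^{(i)} .$$
For a cube $Q$ of level $i$, let $\|u\|_Q=\max_{0\le p\le10d}r_i^p\sup_Q|\nabla^pu|$. Each summand of $h^{(i)}$ meets boundedly many cubes of level $i$, and likewise for $e_j$ at level $j$. Therefore
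$$\sum_{Q\text{ of level }i}\|h^{(i)}\|_Q\le CRr_i,\qquad\sum_{Q\text{ of level }j}\sup_Q|e_j|\le CRr_j.\tag{12}$$

**Step 2: A witness.** Suppose that some admissible $f$ violates the conclusion. Let $j$ be its first level with more than $n_j$ tight cubes. Only $O(2^{jd})$ cubes of level $j$ meet $\mathcal M$, while $n_j\ge R_0$. For large $R_0$, it follows that $r_j\le r_*$ and that no cube of level $j$ meets both classes.

By (12), at most $n_j/2$ cubes have
$$\sup_Q|e_j|>2CRr_j/n_j=2C\lambda r_j^{3/2}.$$
Discard them, and sort the remaining tight cubes by the parities of their integer coordinates. One class contains a family $\mathcal W$ of exactly $\lceil2^{-d-1}n_j\rceil$ cubes. Their centers are $2r_j$-separated in the maximum norm.

Let $\mathcal W_i$ be the set of level-$i$ ancestors of $\mathcal W$, with $\mathcal W_j=\mathcal W$. By minimality of $j$, we have $|\mathcal W_i|\le n_i$ for all $i\le j$. There are boundedly many choices of $\mathcal W_0$, and $\mathcal W_{i+1}$ is a subset of at most $2^dn_i$ children. Since $\sum_{i\le j}n_i\le Cn_j$, there are at most $e^{Cn_j}$ possible families $\mathcal W$.

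**Step 3: A description of $h$ on the witness.** Put $\zeta_i=\lambda r_j^{3/2}2^{-(j-i)}$. For $Q\in\mathcal W_i$, let $b_Q$ be the least positive integer with $\|h^{(i)}\|_Q\le b_Q^{10}\zeta_i$. We have $Rr_i/\zeta_i=n_i2^{5(j-i)/2}$. So (12) and Hölder's inequality give
$$\sum_{Q\in\mathcal W_i}b_Q\le n_i+n_i^{9/10}\big(Cn_i2^{5(j-i)/2}\big)^{1/10}\le Cn_j2^{-(j-i)/4}.$$
The sum over all levels $i\le j$ is at most $Cn_j$. Hence, given $\mathcal W$, there are at most $2^{Cn_j}$ possible sequences $(b_Q)$.

The unit ball of $C^p([0,1]^d)$ has a uniform $\zeta$-net of logarithmic size at most $C\zeta^{-d/p}$ (Kolmogorov & Tikhomirov, 1959). With $p=10d$, the set $\{u:\|u\|_Q\le b_Q^{10}\zeta_i\}$ therefore has a uniform $\zeta_i$-net on $Q$ of size at most $e^{Cb_Q}$. Fix these nets in advance. Approximate $h^{(i)}$ by a net element on each $Q\in\mathcal W_i$, and add the approximations over $i$. The result $\tilde h$ satisfies
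$$|h-\tilde h|\le\sum_{i\le j}\zeta_i+|e_j|\le C\lambda r_j^{3/2}\qquad\text{on every }Q\in\mathcal W.$$

We have obtained a list of at most $e^{C_1n_j}$ pairs $(\mathcal W,\tilde h)$ that does not depend on $G$. On the witness, $0\le\operatorname{gap}_Q(f)\le\lambda r_j^{3/2}$. So a first violation at level $j$ implies that some pair in the list satisfies
$$|\operatorname{gap}_Q(G+\tilde h)|\le C\lambda r_j^{3/2}\qquad\text{for all }Q\in\mathcal W.\tag{13}$$

**Step 4: The probability of one description.** Fix a pair, and apply Lemma 3(b) at the centers of the cubes in $\mathcal W$. On each such $Q$, its own bump equals $1$, the other bumps vanish, and the training inputs share one label $y_Q$. Thus
$$\operatorname{gap}_Q(G+\tilde h)=\operatorname{gap}_Q(G'+\tilde h)+c\,y_Q\,r_j^{3/2}\xi_Q .$$
Given $G'$, these variables are independent and have densities bounded by $Cr_j^{-3/2}$. So (13) has probability at most $(C_2\lambda)^{|\mathcal W|}$.

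Choose $\lambda\le1$ so small that $(C_2\lambda)^{2^{-d-1}}\le e^{-C_1-2}$. A union bound over the list and over all levels bounds the probability of a violation by
$$\sum_{j\ge0}e^{-2n_j}\le\sum_{j\ge0}e^{-2R\,2^{j/2}}\le e^{-R},$$
provided $R_0$ is large. ∎
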